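# Multicritical edge scaling in Macdonald random partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the multicritical edge limit of the Macdonald measure with two equal real specializations and finitely many Miwa variables, assuming that the associated symbol has a unique maximum, of even order $p$. Let $M$ be the width of the edge, and suppose that $(1-t)/(1-q)\to\theta\in(0,\infty)$ and $M(1-q)\to\delta\in[0,\infty]$. We prove that the leading rows converge jointly to a law which depends only on $(p,\theta,\delta)$, continuously in $(\theta,\delta)$. For $\delta=\infty$, and hence for all fixed $q,t\in[0,1)$, this is the higher-order Airy process. For $0<\delta<\infty$ and $\theta\ne1$ it is a different process, for which we obtain a variational description and an exact Fredholm determinant formula. At $\delta=0$ it is the edge of the Jack measure, which gives higher-order analogs of the GOE and GSE edges.

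## 1 Introduction

The longest rows of a Plancherel random partition and the largest eigenvalues of the Gaussian unitary ensemble have a common limit, the Airy process. This limit can be deformed by changing the Dyson index [RRV]. It can also be deformed by tuning the parameters of the Schur measure [O] to a multicritical point. As found by Kimura and Zahabi [KZ] and by Betea, Bouttier and Walsh [BBW], the edge is then governed by the higher-order Airy kernel of [LMS]. This kernel is related to the Painlevé II hierarchy [CCG], and multicritical edges have since been studied for the shifted Schur measure [AK]. All these multicritical models are free fermions.

The Macdonald measure [BC] is an interacting deformation of the Schur measure with two parameters $(q,t)$. Kimura and Zahabi proposed to study its higher-order scaling limit, and also the analogs of the orthogonal and symplectic ensembles. For the ordinary edge, the length of a Macdonald or Hall–Littlewood partition has been analyzed through Fredholm determinants [B, D]. Airy limits with general Dyson index are known for Jack models [GH, X], and for certain Macdonald processes with $q,t\to1$ [HXX]. These works use positive specializations. The specializations needed here for $p\ge4$ are not positive, by the classification in [Mat].

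In this paper we answer both questions, for finitely many real Miwa variables, a symbol with a unique maximum, and $1-t$ comparable to $1-q$. The answer depends on the ratio $\delta$ between the width of the edge and the length $1/(1-q)$. When $\delta=\infty$, the interaction disappears from the joint law of the leading rows. When $\delta$ is finite and positive, it survives. As $\delta$ varies, we obtain at each order $p$ a continuous family joining the multicritical Jack edge to the higher-order Airy process. Theorem 2.1 is the precise statement.

Following Moll's treatment of Jack measures [Mol], we regard the partition as a measurement in a coherent state. We prove strong convergence of bounded observables, so that no moment problem arises. We use two known algebraic facts, and include their short proofs in our normalization: a parameter independence due to Kirillov–Noumi, Warnaar and Borodin [KN, W, B], and the Lax operator of Nazarov and Sklyanin [NS1, NS2].

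Section 2 defines the model and states the theorem. Section 3 studies the wave function and its quantization, from which Section 4 derives the higher-order Airy kernel. Section 5 treats finite $\delta$ by means of the Lax operator. Section 6 completes the proof. Section 7 specializes to the Plancherel case, where the KPZ equation appears.

## 2 Random partition with Macdonald measure

Let $P_\lambda,Q_\lambda$ be the Macdonald functions with $q,t\in[0,1)$ [Mac, Ch. VI]. Let $\mathcal F$ be the completion of $\mathbb C[\mathsf p_1,\mathsf p_2,\dots]$ for the Macdonald scalar product, taken antilinear in the first argument. Put
$$\kappa_n=\frac{1-t^n}{1-q^n},\qquad b_n=n\frac{\partial}{\partial \mathsf p_n},\qquad b_n^*=\kappa_n\mathsf p_n,\qquad \ell=\sum_{n\ge1}|\kappa_n-1|. \tag{2.1}$$
An exponentially decaying sequence $r=(r_n)$ defines a unit vector $|r\rangle=\mathcal Z^{-1/2}\exp(\sum r_n\mathsf p_n/n)$, with $b_n|r\rangle=r_n|r\rangle$. By the Cauchy identity, its component along $P_\lambda$ has squared norm
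$$\mu_r(\lambda)=\frac1{\mathcal Z}P_\lambda(\mathsf X)\overline{Q_\lambda(\mathsf X)},\qquad \mathsf p_n(\mathsf X)=\frac{r_n}{\kappa_n},\qquad \mathcal Z=\exp\sum_n\frac{|r_n|^2}{n\kappa_n}. \tag{2.2}$$
This is the Macdonald measure. We identify a function of $\lambda$ with the corresponding diagonal operator in the basis $P_\lambda$.

Fix a real trigonometric polynomial $v(\varphi)=2\sum_{n\ge1}v_n\cos n\varphi$, called the symbol, such that
$$v(\varphi)<\beta:=v(0)\quad(0<\varphi<2\pi),\qquad v(\varphi)=\beta-\alpha\varphi^p+O(\varphi^{p+2}), \tag{2.3}$$
with $\alpha>0$ and $p$ even. An example is $\binom p{p/2}-(2\sin\frac\varphi2)^p$. We sample $\lambda$ with $r_n=v_n/\epsilon$, so that for $q=t$ we have the Schur measure with Miwa variables $v_n/(n\epsilon)$. The scaling variables are
$$M=(\alpha/\epsilon)^{1/(p+1)},\qquad a_i=\frac{\lambda_i-\beta/\epsilon}{M}.$$
The $p$-Airy process is the determinantal process with kernel
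$$K_p(u,u')=\int_0^\infty \mathrm{Ai}_p(u+z)\mathrm{Ai}_p(u'+z)\,dz,\qquad \mathrm{Ai}_p(u)=\int_{\mathbb R-i}e^{-i(\frac{x^{p+1}}{p+1}+xu)}\frac{dx}{2\pi}. \tag{2.4}$$

**Theorem 2.1.** *Assume (2.3), and let $q,t\in[0,1)$ depend on $\epsilon\to0$ in such a way that*
$$\frac{1-t}{1-q}\to\theta\in(0,\infty),\qquad M(1-q)\to\delta\in[0,\infty]. \tag{2.5}$$
*Then $(a_1,a_2,\dots)$ converges in finite-dimensional distributions to a random sequence of real numbers $\mathcal A_{p,\theta,\delta}=(\mathfrak a_1\ge\mathfrak a_2\ge\cdots)$. Its law depends only on $(p,\theta,\delta)$ and is continuous in $(\theta,\delta)\in(0,\infty)\times[0,\infty]$. Moreover:*

*(a) If $\delta=\infty$ or $\theta=1$, it is the $p$-Airy process.*

*(b) If $0<\delta<\infty$, it is characterized by Proposition 5.2, and for all $\zeta>0$*
$$\mathbb E\prod_{i\ge1}(1+\zeta e^{\delta\mathfrak a_i})^{-\theta}=\det\Big(1-\frac{\zeta e^{\delta u}}{1+\zeta e^{\delta u}}K_p\Big)_{L^2(\mathbb R)}. \tag{2.6}$$
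*It differs from the $p$-Airy process whenever $\theta\neq1$.*

*(c) $\mathcal A_{p,\theta,0}$ is also the edge limit of the Jack measure, obtained by setting $t=q^\theta$ and letting $q\to1$ at fixed $\epsilon$. For $p=2$ and $\theta\ge\frac12$, it is $\theta^{2/3}$ times the Airy process with Dyson index $2\theta$.*

The determinant in (2.6) is the finite temperature higher-order Airy determinant of [LMS, BCT].

At fixed $\epsilon$ the weights (2.2) are continuous in $(q,t)$, so the measure is continuous in total variation. We may therefore assume $q,t>0$. Below, $\epsilon\to0$ along a sequence, and $c,C$ are positive constants independent of $\epsilon$.

## 3 Wave function analysis

We attach to $r$ the wave function and kernel of the Schur measure,
$$\mathsf J(z)=\exp\sum_{n\ge1}\frac{r_nz^n-\bar r_nz^{-n}}n=\sum_{n\in\mathbb Z}J(n)z^n,\qquad K_r(m,n)=\sum_{j\ge0}J(m+j)\overline{J(n+j)}.$$
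For $q=t$, the points $\lambda_i-i+1$ are determinantal with kernel $K_r$ [O]. For general $(q,t)$ this kernel still computes the average of one observable,
$$T_\zeta=\prod_{i\ge1}\frac{(-\zeta tY_i;q)_\infty}{(-\zeta Y_i;q)_\infty}\in(0,1],\qquad Y_i=q^{-\lambda_i}t^{i-1}.$$

**Lemma 3.1** (cf. [KN, W, B]). *For $\zeta>0$, we have $\langle r|T_\zeta|r\rangle=\det(1-fK_r)_{\ell^2(\mathbb Z)}$, where $f(n)=\zeta q^{-n}/(1+\zeta q^{-n})$.*

*Proof.* Let $\Pi=\sum_\lambda P_\lambda(x)Q_\lambda(\mathsf Y)$, with finitely many variables $x_i$. The shift $x_i\to qx_i$ multiplies $\Pi$ by $\exp(-\sum_n(1-t^n)x_i^n\mathsf p_n(\mathsf Y)/n)$, which does not involve $q$. Neither do the coefficients of Macdonald's difference operators. By their eigenvalue relation [Mac, VI (4.15)], the formal average of
$$\prod_i\frac{1+\zeta q^{\lambda_i}t^{-i}}{1+\zeta t^{-i}}$$
is independent of $q$ when the power sums of both specializations are fixed.

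Exchange $q$ and $t$, and use the duality [Mac, VI (5.1)]. It transposes $\lambda$ and turns $\mathsf X$ into the specialization $\mathsf p_n=(-1)^{n-1}r_n$. Thus, at fixed $r$, the average of
$$\prod_{j\ge1}\frac{1+\zeta t^{\lambda'_j}q^{-j}}{1+\zeta q^{-j}}=\prod_{(i,j)\in\lambda}\frac{1+\zeta t^iq^{-j}}{1+\zeta t^{i-1}q^{-j}}=(-\zeta;q)_\infty T_\zeta$$
is independent of $t$. The formal identity holds numerically because $T_\zeta$ is bounded. At $t=q$ we have $T_\zeta=\prod_i(1+\zeta Y_i)^{-1}$, which gives the determinant. ∎

Given a centering $N\in\mathbb R$, put
$$u_n=(n-N)/M,\qquad U_\epsilon(x)=e^{-iNx/M}\,\mathsf J(e^{ix/M})/\mathsf J(1).$$
We allow $r$ and $N$ to depend on $\epsilon$ arbitrarily in the next lemma.

**Lemma 3.2.** *Suppose that, for some $s>0$, $U_\epsilon$ is analytic for $|\operatorname{Im}x|\le s$ and $1_{|x|\le\pi M}U_\epsilon(x-is)\to U(x-is)$ in $L^2(\mathbb R)$. Define*
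$$\hat U(u)=\int_{\mathbb R-is}U(x)e^{-ixu}\frac{dx}{2\pi},\qquad K_U(u,u')=\int_0^\infty\hat U(u+z)\overline{\hat U(u'+z)}\,dz.$$
*Let $0\le f_\epsilon(u)\le\min(1,Ce^{2su})$, and let $f_\epsilon\to f$ locally uniformly away from one point. Then $\det(1-f_\epsilon(u_\bullet)K_r)\to\det(1-fK_U)$.*

*Proof.* The numbers $MJ(n)e^{su_n}/\mathsf J(1)$ are the Fourier coefficients of $U_\epsilon(x-is)$. By Parseval's identity, they converge in $L^2$, as step functions of $u_n$, to $\hat U(u)e^{su}$. Hence the matrices $f_\epsilon(u_m)^{1/2}J(m+j)/\mathsf J(1)$, viewed as step kernels, converge in Hilbert–Schmidt norm to
$$\big[f(u)^{1/2}e^{-su}\big]\big[\hat U(u+z)e^{s(u+z)}\big]e^{-sz},\qquad u\in\mathbb R,\ z>0.$$
Their products with their adjoints therefore converge in trace norm. ∎

For $r=v/\epsilon$ and $N=\beta/\epsilon$, we have $U_\epsilon(x)=\exp(-i\int_0^xV_\epsilon)$, where
$$V_\epsilon(x)=\frac{\beta-v(x/M)}{\epsilon M}\longrightarrow x^p$$
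locally uniformly in $\mathbb C$. For $|\operatorname{Re}x|\le\pi M$ and $|\operatorname{Im}x|\le M$, assumption (2.3) and Young's inequality give
$$|V_\epsilon'(x)|\le C|x|^{p-1},\qquad \operatorname{Re}V_\epsilon(x)\ge c|\operatorname{Re}x|^p-C|\operatorname{Im}x|^p. \tag{3.1}$$
So Lemma 3.2 applies for every $s>0$, with $K_U=K_p$.

### 3.1 Quantized wave function

To reach all the rows, we replace $r_n$ by $b_n$:
$$\hat{\mathsf J}(z)=\exp\Big(-\sum_n\frac{b_n^*z^{-n}}n\Big)\exp\Big(\sum_n\frac{b_nz^n}n\Big)=\sum_{n\in\mathbb Z}\hat J_nz^n.$$
Its adjoint is Bernstein's fermionic vertex operator for $q=t$, and Jing's vertex operator [J] for $q=0$. In general, $\hat J_n$ approximately removes the first row when $n$ is close to $\lambda_1$.

**Lemma 3.3.** *If $\langle P_\mu,\hat J_nP_\lambda\rangle\ne0$, then $\mu_i\ge\lambda_{i+1}$ for all $i$, and $\sum_i(\mu_i-\lambda_{i+1})=\lambda_1-n$. In particular $\lambda_1\ge n$.*

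*Proof.* The right factor of $\hat{\mathsf J}(z)$ adds the variable $z$. By the branching rule it removes a horizontal strip, which leaves a partition containing $(\lambda_2,\lambda_3,\dots)$. The left factor is a multiplication operator, so by the Pieri rule it only adds boxes. Finally, $|\mu|=|\lambda|-n$. ∎

Although the $\hat J_n$ are not fermions, they obey a fermionic bound. Put $\gamma=\exp\sum(\kappa_n-1)/n$, and $\hat J[f]=\gamma^{-1/2}\sum f(n)\hat J_n$ for finitely supported $f$.

**Lemma 3.4.** *There is a probability distribution $(\pi_j)$ on $\mathbb Z$, with $\sum|j|\pi_j=\ell$, such that for all polynomials $\xi\in\mathcal F$*
$$\sum_j\pi_j\,\|\hat J[f(\cdot+j)]\xi\|^2\le\|f\|_{\ell^2}^2\|\xi\|^2.$$

*Proof.* All the numbers $\kappa_n-1$ have the sign of $q-t$. Let $\sigma=1$ if $t\ge q$, and $\sigma=-1$ otherwise. Let $\hat{\mathsf J}'$ be the same operator for an auxiliary boson with $[b_n',b_n'^*]=n|\kappa_n-1|$, and put
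$$I(z)=\hat{\mathsf J}(z)\otimes\hat{\mathsf J}'(z^\sigma)=\sum I_nz^n.$$
Normal ordering $I(z)^*I(w)$ and $I(w)I(z)^*$ produces the factors $\mathsf C(z/w)/(1-z/w)$ and $\mathsf C(w/z)/(1-w/z)$, where
$$\mathsf C(s)=\exp\sum_n\frac{(\kappa_n-1)s^n+|\kappa_n-1|s^{\sigma n}}n.$$
This function is analytic near the unit circle and satisfies $\mathsf C(s)=\mathsf C(1/s)$. Between polynomial vectors, the normally ordered product has Laurent polynomial matrix elements, and it is the identity at $z=w$. Hence, as forms on polynomial vectors,
$$I_m^*I_n+I_{n-1}I_{m-1}^*=\mathsf C(1)\delta_{mn}. \tag{3.2}$$
It follows that $\|\sum f(n)I_n\|^2\le\mathsf C(1)\|f\|^2$.

Apply this to $\xi\otimes1$. We have $\hat{\mathsf J}'(z^\sigma)1=\sum_{j\ge0}\eta_jz^{-\sigma j}$ with orthogonal $\eta_j$, and
$$\sum_j\|\eta_j\|^2s^j=\exp\sum_n|\kappa_n-1|s^n/n.$$
Since $\mathsf C(1)=\gamma\sum\|\eta_j\|^2$, the claim holds with $\pi_{-\sigma j}$ proportional to $\|\eta_j\|^2$. ∎

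## 4 Kernel analysis

In this section we prove the following statement, in which $1-t$ and $1-q$ need not be comparable.

**Proposition 4.1.** *Assume (2.3), $M(1-q)\to\infty$ and $\ell=o(M)$. Then $(a_1,a_2,\dots)$ converges in finite-dimensional distributions to the $p$-Airy process.*

Note that $M(1-t)\to\infty$ as well, because $\ell\ge|(1-q)^{-1}-(1-t)^{-1}|$. We take $N=\beta/\epsilon$. We first show that the quantized wave function converges to a free fermion field, and then identify its particles with the rows.

### 4.1 Scaling limit of the field

Let $g$ range over finite sums $g(k)=\sum m_ie^{-s_ik}$ with $m_i\in\mathbb Z$ and $s_i\in[1,2]$. Let $|g\rangle_\epsilon$ be the coherent state with $r_n=v_n/\epsilon+\kappa_ng(n/M)$. Then
$${}_\epsilon\langle g|g'\rangle_\epsilon=\exp\Big(-\frac12\sum_n\frac{\kappa_n}n(g-g')^2(n/M)\Big)\longrightarrow\exp\Big(-\frac12\int_0^\infty(g-g')^2\frac{dk}k\Big). \tag{4.1}$$
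Indeed, if $g(0)=g'(0)$, replacing $\kappa_n$ by $1$ costs $O(\ell/M)$. Otherwise, restricting to $n\ge\eta M$ and letting $\eta\to0$ shows that the limit is zero.

Let $\mathcal H$ be the Hilbert space spanned by vectors $|g\rangle$ with these limiting scalar products. We write $\xi_\epsilon\to\xi\in\mathcal H$ if the norms and the scalar products with every $|g\rangle_\epsilon$ converge. Every $\xi$ is such a limit, and scalar products of convergent sequences converge.

The wave function of $|g\rangle_\epsilon$ has the extra factor $\exp(2i\sum\kappa_ng(n/M)\sin(nx/M)/n)$. For $|\operatorname{Im}x|\le\frac12$, replacing $\kappa_n$ by $1$ changes the exponent by $O(\ell|x|/M)$ and its real part by $O(\ell/M)$. After this replacement the factor is
$$\prod_i\left(\frac{1-e^{-(s_i+ix)/M}}{1-e^{-(s_i-ix)/M}}\right)^{m_i},$$
which is uniformly bounded. So Lemma 3.2 applies with $s=\frac12$ and
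$$U_g(x)=e^{-ix^{p+1}/(p+1)}\prod_i\Big(\frac{s_i+ix}{s_i-ix}\Big)^{m_i}.$$
Since $|U_g|=1$ on $\mathbb R$, the operator $K_g:=K_{U_g}$ is an orthogonal projection. By the proof of Lemma 3.2, it has finite trace on each half-line $(s,\infty)$.

For $f\in C_c^\infty(\mathbb R)$, put
$$f_\epsilon=\sum_{|j|\le\sqrt{M(\ell+1)}}\pi_jf(\cdot+j/M),\qquad \psi_\epsilon(f)=(M\gamma)^{-1/2}\sum_n\overline{f_\epsilon(u_n)}\,\hat J_n.$$
Then $f_\epsilon\to f$ in $C_c^\infty$. Lemma 3.4 and convexity give $\limsup\|\psi_\epsilon(f)\|\le\|f\|_{L^2}$.

Expand $\exp(\pm\sum(b_n^*-r_n)s^n/n)|g\rangle_\epsilon=\sum_{j\ge0}\xi_j^\pm s^j$. The definition of $\hat{\mathsf J}$ gives
$$\psi_\epsilon(f)|g\rangle_\epsilon=\sum_{j\ge0}\frac{F_\epsilon(j/M)}{\sqrt{M\gamma}}\,\xi_j^-,\qquad \psi_\epsilon(f)^*|g\rangle_\epsilon=\sum_{j\ge0}\frac{\overline{F_\epsilon(-j/M)}}{\sqrt{M\gamma}}\,\xi_j^+, \tag{4.2}$$
where $F_\epsilon(j/M)=\sum_n\overline{f_\epsilon(u_n)}J(n+j)$. These numbers are the Fourier coefficients of $U_\epsilon(x)M^{-1}\sum_n\overline{f_\epsilon(u_n)}e^{-ixu_n}$, which is $O((1+x^2)^{-1})$ for $|x|\le\pi M$. Thus the step functions $F_\epsilon$ are uniformly bounded and converge in $L^2$ to $F(k)=\int\bar f(u)\hat U_g(u+k)\,du$.

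For each sign, the $\xi_j^\pm$ are orthogonal, with squared norms $\gamma_j=(t;q)_j/(q;q)_j$. This sequence tends monotonically to $\gamma$. Expanding $\sum\gamma_js^j=(1-s)^{-1}\exp\sum(\kappa_n-1)s^n/n$ at $s=1$ gives $\sum|\gamma_j-\gamma|=\gamma\ell$. Therefore, for bounded $H$,
$$\Big\|\sum_j\frac{H(j/M)}{\sqrt{M\gamma}}\xi_j^\pm\Big\|^2=\frac1M\sum_j|H(j/M)|^2+O(\|H\|_\infty^2\ell/M). \tag{4.3}$$
For $H(k)=e^{-sk}$, the vector in (4.3) is $((2s)^{-1/2}+o(1))\,|g\pm e^{-sk}\rangle_\epsilon$. These exponentials, with $s\in[1,2]$, are total in $L^2(\mathbb R_+)$. Hence both vectors in (4.2) converge, to limits depending only on $f$ and $g$.

By the norm bound, we obtain bounded operators $\psi(f)$ on $\mathcal H$ such that $\xi_\epsilon\to\xi$ implies $\psi_\epsilon(f)\xi_\epsilon\to\psi(f)\xi$, and likewise for the adjoints.

These operators do not depend on $(q,t)$, so we may compute their relations at $q=t$. There we have (3.2) for $\hat J_n$ itself, together with $\hat J_m\hat J_n+\hat J_{n+1}\hat J_{m-1}=0$. The index shifts vanish in the limit, and we find
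$$\{\psi(f),\psi(f')\}=0,\qquad\{\psi(f),\psi(f')^*\}=\langle f,f'\rangle,\qquad\|\psi(f)|g\rangle\|^2=\langle f,K_gf\rangle.$$
The last identity is (4.3). Because $K_g$ is a projection, it says that $|g\rangle$ is a filled Fermi sea, so Wick's formula applies.

Let $\mathcal H_s$ be the common kernel of the $\psi(f)$ with $f\in L^2(s,\infty)$. The vectors $\psi(f_1)^*\cdots\psi(f_k)^*\xi$, with such $f_i$ and $\xi\in\mathcal H_s$, span a copy of $\bigwedge L^2(s,\infty)\otimes\mathcal H_s$. This space contains every $|g\rangle$: the occupation numbers of an orthonormal basis of $L^2(s,\infty)$ have finite expected sum in $|g\rangle$. It is therefore all of $\mathcal H$.

By Wick's formula, the particle positions in $(s,\infty)$ are determinantal with kernel $K_g$ in the state $|g\rangle$. In particular, the projection of $|g\rangle$ on $\mathcal H_s$ has squared norm $\det(1-K_g)_{(s,\infty)}$.

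### 4.2 Identification of the rows

We say that $\xi\in\mathcal H$ is *carried* by a closed set $\mathcal C\subset\mathbb R^k$ if, for $\xi_\epsilon\to\xi$ and every $\eta>0$,
$$\big\|1\{\operatorname{dist}((a_1,\dots,a_k),\mathcal C)>\eta\}\,\xi_\epsilon\big\|\to0.$$
Such vectors form a closed subspace.

**Lemma 4.2.** *Let $\xi\in\mathcal H_s$.*

*(i) $\xi$ is carried by $(-\infty,s]$.*

*(ii) If $\xi$ is carried by $\mathcal C\subset\mathbb R^k$, $k\ge0$, and $f\in C_c^\infty(s,\infty)$, then $\psi(f)^*\xi$ is carried by $\operatorname{supp}f\times\mathcal C$.*

*Proof.* (i) Let $\Pi_\epsilon=1\{a_1\le s\}$. By Lemma 3.3, $\Pi_\epsilon\psi_\epsilon(f)^*=0$ for $f\in C_c^\infty(s,\infty)$ and small $\epsilon$. So $\Pi_\epsilon$ annihilates $\mathcal H_s^\perp$ in the limit.

Take $\zeta=q^{\beta/\epsilon+(s-\eta)M}$. If $a_1>s$, the factor $i=1$ of $T_\zeta$ is at most $((1+t)/2)^{\eta M}$, which tends to zero. Lemmas 3.1 and 3.2 give
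$$\liminf\|\Pi_\epsilon|g\rangle_\epsilon\|^2\ge\det(1-K_g)_{(s-\eta,\infty)}.$$
Letting $\eta\to0$, we see that $\Pi_\epsilon$ asymptotically preserves the norm of the projection of $|g\rangle$ on $\mathcal H_s$. These projections are total in $\mathcal H_s$.

(ii) Fix $\eta>0$. By a partition of unity, we may assume $\operatorname{supp}f\subset[s',s'+\eta]$. Then $\psi(f)^*\xi\in\mathcal H_{s'+\eta}$. Up to errors $o(1)$, we may restrict $\xi_\epsilon$ to partitions $\mu$ whose first $k$ rescaled rows are within $\eta$ of $\mathcal C$. By (i), we may also restrict $\psi_\epsilon(f)^*\xi_\epsilon$ to partitions $\lambda$ with $a_1\le s'+2\eta$.

For every nonzero matrix element that remains, Lemma 3.3 gives
$$a_1(\lambda)\ge s'-o(1),\qquad 0\le a_i(\mu)-a_{i+1}(\lambda)\le2\eta+o(1).$$
Since $\eta$ is arbitrary, this proves (ii). ∎

*Proof of Proposition 4.1.* Let $\mathcal O\subset\{u_1>\dots>u_m>s\}$ be open. Let $\Omega'$ be the component of $\Omega=|g=0\rangle$ on configurations whose $m$ largest particles lie in $\mathcal O$. It belongs to the closed span of the vectors $\psi(f_1)^*\cdots\psi(f_k)^*\xi$, where $k\ge m$, $\xi\in\mathcal H_s$, the supports are disjoint and ordered decreasingly in $(s,\infty)$, and $\prod_{i\le m}\operatorname{supp}f_i\subset\mathcal O$.

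By repeated use of Lemma 4.2, each such vector is carried by a compact subset of $\mathcal O$. So the projection $1\{(a_1,\dots,a_m)\in\mathcal O\}$ asymptotically fixes $\Omega'$. The Cauchy–Schwarz inequality gives
$$\liminf\mathbb P[(a_1,\dots,a_m)\in\mathcal O]\ge\|\Omega'\|^2,$$
and the right side is the corresponding probability for the $p$-Airy process. That process is simple and has infinitely many points, since its kernel is a projection of infinite rank [So]. The portmanteau theorem finishes the proof. ∎

## 5 Lax operator analysis

Let $\mathcal K$ be the Hardy space of series $\Psi(w)=\sum_{j\ge0}\Psi_jw^j$ with $\Psi_j\in\mathcal F$, and let $\Pi_0$ be the projection on the constant term. Define
$$(B\Psi)(w)=\exp\Big(\sum_n\frac{q^{-n/2}-q^{n/2}}n\,b_nw^n\Big)\Psi\big((t/q)^{1/2}w\big).$$
This operator preserves the total degree, so it is a direct sum of finite invertible matrices. We give it its maximal domain. Note that $\Pi_0B=\Pi_0$.

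The next lemma is a self-adjoint variant of the Lax formula of [NS1]. As in [NS2], the proof uses finitely many variables.

**Lemma 5.1.** *On $\mathcal F$ we have*
$$\Pi_0(1+\zeta B^*B)^{-1}\Pi_0=G(\zeta):=\prod_{i\ge1}\frac{1+\zeta tY_i}{1+\zeta Y_i}.$$

*Proof.* It suffices to work with formal series in $\zeta$. Let $d=w\partial_w$ and $\Gamma=\exp\sum(1-q^n)b_nw^n/n$. Conjugating by $t^{d/2}$, we may replace $B^*B$ by $L'=t^d\Gamma^*q^{-d}\Gamma$.

Restrict to variables $x_1,\dots,x_n$. Then $\Gamma^*$ multiplies by $\prod(w-tx_i)/(w-x_i)$ and takes the polynomial part in $w$. Put $x_0=0$, write $\Psi^{(j)}=\Psi|_{w=x_j}$, and let $\mathsf T_I$ replace $x_i$ by $x_i/q$ for $i\in I$. Subtracting the poles gives, for $0\le j\le n$,
$$(L'\Psi)^{(j)}=\delta_{j0}t^n\Psi^{(0)}+\sum_{i=1}^n\frac{(1-t)x_i}{x_i-tx_j}A_{\{i\}}\mathsf T_{\{i\}}\Psi^{(i)},\qquad A_I=t^{\binom{|I|}2}\prod_{i\in I,\,l\notin I}\frac{x_i-tx_l}{x_i-x_l}.$$
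Here $I$ and $l$ range within $\{1,\dots,n\}$. Macdonald's operator $\mathsf D(\zeta)=\sum_I\zeta^{|I|}A_I\mathsf T_I$ has eigenvalue $\prod_{i\le n}(1+\zeta Y_i)$ on $P_\lambda$ [Mac, VI (4.14), (4.15)]. Set
$$\Psi^{(j)}=\frac1{1+\zeta t^n\delta_{j0}}\sum_I\zeta^{|I|}A_I\prod_{l\in I}\frac{t(x_l-x_j)}{x_l-tx_j}\,\mathsf T_IP_\lambda.$$
For $i\ge1$, only sets $I\not\ni i$ contribute to $\Psi^{(i)}$, and their coefficients do not involve $x_i$. So the coefficient of $\zeta^{|I|}A_I\mathsf T_IP_\lambda$ in $((1+\zeta L')\Psi)^{(j)}$ is
$$\prod_{l\in I}\frac{t(x_l-x_j)}{x_l-tx_j}+\sum_{i\in I}\frac{(1-t)x_i}{x_i-tx_j}\prod_{l\in I\setminus i}\frac{x_i-tx_l}{x_i-x_l}=1.$$
The equality is the partial fraction expansion of $\prod_{l\in I}(s-tx_l)/(s-x_l)$ at $s=tx_j$.

Thus every component of $(1+\zeta L')\Psi$ equals $\mathsf D(\zeta)P_\lambda$, while $\Psi^{(0)}=\mathsf D(t\zeta)P_\lambda/(1+\zeta t^n)$. For $n\ge|\lambda|$, their ratio is $G(\zeta)$. ∎

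From now on $\delta<\infty$. Write $q=e^{-\delta_\epsilon/M}$ and $t=q^{\theta_\epsilon}$, so that $(\theta_\epsilon,\delta_\epsilon)\to(\theta,\delta)$.

**Weights.** A positive Lipschitz function $\omega$ on the circle $w=e^{ix/M}$ determines $N$ and $r$ by
$$\log\omega=N\log q+2\operatorname{Re}\sum_n\frac{q^{-n/2}-q^{n/2}}n\,r_nw^n,\qquad\text{that is,}\quad\omega(x)=|U_\epsilon(x-i\delta_\epsilon/2)|^2. \tag{5.1}$$
Conjugate by the Weyl operator which takes the vacuum $1$ to $|r\rangle$. This replaces $b_n$ by $b_n+r_n$, so $q^{N/2}B$ becomes $B$ followed by multiplication by the outer function of modulus $\omega^{1/2}$. The maximal domain is unchanged, because $B$ is a substitution operator in the Bargmann representation and the multiplier is bounded with bounded inverse.

We work in this frame, and redefine $Y_i=q^{N-\lambda_i}t^{i-1}$. The state is now the vacuum, and
$$G(\zeta)=\Pi_0(1+\zeta L)^{-1}\Pi_0,\qquad L=B^*\omega B, \tag{5.2}$$
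where $\omega$ acts as a Toeplitz operator. Our measure corresponds to
$$\omega=e^{-W_\epsilon},\qquad W_\epsilon(x)=\int_{-\delta_\epsilon/2}^{\delta_\epsilon/2}V_\epsilon(x+is)\,ds,\qquad Y_i=t^{i-1}e^{\delta_\epsilon a_i}.$$

**Continuum variables.** Let $\mathbb F$ be the bosonic Fock space over $L^2(\mathbb R_+)$, with annihilators $\mathsf a(k)$, and let $\mathcal D=\int k\,\mathsf a^*(k)\mathsf a(k)\,dk$. We embed $\mathcal F$ in $\mathbb F$, and $\mathcal K$ in $L^2(\mathbb R_+,dy;\mathbb F)$, by
$$b_n=\sqrt{n\kappa_nM}\int_{(n-1)/M}^{n/M}\mathsf a(k)\,dk,\qquad\Psi(y)=\sqrt M\,\Psi_{\lfloor My\rfloor}.$$
The projections on the images tend strongly to $1$, and operators are extended by zero.

We also represent $\Psi$ by the function $M^{-1/2}\sum\Psi_je^{ijx/M}$ in $L^2([-\pi M,\pi M],dx/2\pi;\mathcal F)$. In this representation, the constant function with value $F\in\mathcal F$ has squared norm $M\|F\|^2$.

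Put $E=y+\mathcal D$. Let $\mathcal D_\epsilon$ and $E_\epsilon$ be obtained by replacing $k$ and $y$ by $k_\epsilon=\lceil Mk\rceil/M$ and $y_\epsilon=\lfloor My\rfloor/M$. Then $ME_\epsilon$ is the total degree, and
$$B=e^{\mathcal N}e^{(1-\theta_\epsilon)\delta_\epsilon y_\epsilon/2},\qquad\mathcal N=\int\mathsf c_\epsilon(k_\epsilon)e^{ik_\epsilon x}\mathsf a(k)\,dk,\qquad\mathsf c(k)=2\sinh\frac{\delta k}2\sqrt{\frac{1-e^{-\theta\delta k}}{k(1-e^{-\delta k})}}. \tag{5.3}$$
Here $\mathsf c_\epsilon$ is $\mathsf c$ with parameters $(\theta_\epsilon,\delta_\epsilon)$.

Conjugation by $e^{ix\mathcal D_\epsilon}$ removes $x$ from $\mathcal N$. On the subspace $E_\epsilon\le R$, the Cauchy–Schwarz inequality then gives
$$\|\mathcal N\|^2\le R\int_{k_\epsilon\le R}\mathsf c_\epsilon(k_\epsilon)^2\frac{dk}{k_\epsilon}\le C\delta_\epsilon^2R^2e^{\delta_\epsilon R}.$$
The same argument gives $\|e^{\delta_\epsilon\mathcal D_\epsilon}\mathcal Ne^{-\delta_\epsilon\mathcal D_\epsilon}\|\le C\delta_\epsilon R$, so $\|e^{s\mathcal N}\|\le e^{C\delta_\epsilon R}$ for $|s|\le1$. For a constant function $F$, the different modes of $\mathcal NF$ are orthogonal, and $(e^{\pm\mathcal N}-1)F=\int_0^{\pm1}e^{s\mathcal N}\mathcal NF\,ds$. Consequently, on $E_\epsilon\le R$,
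$$\|B^{\pm1}-1\|\le e^{C\delta_\epsilon R}-1,\qquad\|(B^{\pm1}-1)F\|_{\mathcal K}\le C\delta_\epsilon\sqrt R\,e^{C\delta_\epsilon R}\|F\|_{\mathcal F}. \tag{5.4}$$
After a smooth cutoff in $E_\epsilon$, the operators (5.3) and their adjoints converge strongly to the corresponding continuum expressions. This is immediate on continuous compactly supported wave functions with finitely many bosons, and it extends by the uniform bounds.

### 5.1 Crossover scaling limit

Let $0<\delta<\infty$ and $W(x)=\int_{-\delta/2}^{\delta/2}(x+is)^p\,ds$. A *test pair* consists of $F\in\mathbb F$ with bounded spectral support for $\mathcal D$, and $\Psi\in L^2(\mathbb R_+;\mathbb F)$ with bounded spectral support for $E$. Its *image* is the bounded function
$$\Xi_{F,\Psi}(x)=\exp\Big(\int\mathsf c(k)e^{ikx}\mathsf a(k)\,dk\Big)\Big[F+\int_0^\infty e^{ixy+(1-\theta)\delta y/2}\Psi(y)\,dy\Big].$$
For $\zeta>0$ and $0\le\eta\le1$, define a quadratic form by an infimum over test pairs:
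$$h_{\zeta,\eta}(F)=\inf_\Psi\Big\{\|\Psi\|^2+\zeta\int_{\mathbb R}\Big(e^{-W(x)}+\frac\eta{1+x^2}\Big)\|\Xi_{F,\Psi}(x)\|^2\frac{dx}{2\pi}\Big\}. \tag{5.5}$$

We use two standard results on nonnegative forms.

- The lower semicontinuous envelope of a densely defined form is closed. For a decreasing family of forms, the operators of the envelopes converge in the strong resolvent sense to that of the envelope of the limit [Si].
- Suppose closed forms satisfy the lower bound $\liminf h_\epsilon(F_\epsilon)\ge h(F)$ along weakly convergent sequences, and that $h(F)$ is attained in the limit along some strongly convergent sequence. Then their resolvents converge strongly [Mos].

Let $H_{\zeta,\eta}$ be the self-adjoint operator of the envelope of (5.5). By the first result, $H_{\zeta,\eta}\to H_{\zeta,0}$ as $\eta\downarrow0$.

**Proposition 5.2.** *Assume (2.3) and (2.5) with $0<\delta<\infty$. The rescaled rows converge in finite-dimensional distributions to a real sequence $(\mathfrak a_i)$ satisfying (2.6). The operators $H_{\zeta,0}$ commute, and their joint law in the vacuum is that of*
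$$\theta\delta\sum_{i\ge1}\frac{\zeta e^{\delta\mathfrak a_i}}{1+\zeta e^{\delta\mathfrak a_i}},\qquad\zeta>0.$$

*Proof.* The rapid decay of $e^{-W}$ obstructs a direct cutoff argument. We therefore first use the weight $\omega=e^{-W_\epsilon}+\eta/(1+x^2)$ on $|x|\le\pi M$, and then remove $\eta$ by convexity.

*Step 1: convergence for $\eta>0$.* By (5.2),
$$\langle F,M(1-G(\zeta))F\rangle=\min_{\Psi\in\mathcal K}\Big\{\|\Psi\|^2+\zeta\int_{-\pi M}^{\pi M}\omega\,\|B(F+\Psi)\|^2\frac{dx}{2\pi}\Big\}. \tag{5.6}$$
Given a test pair, project it on the discrete spaces and apply a sufficiently large fixed cutoff in $E_\epsilon$. The resulting functions $B(F_\epsilon+\Psi_\epsilon)$ are uniformly bounded and converge pointwise to $\Xi_{F,\Psi}$. By (3.1) and dominated convergence, the functional in (5.6) converges to that in (5.5). This gives the required upper bound.

For the lower bound, let $(F_\epsilon,\Psi_\epsilon)$ converge weakly to $(F,\Psi)$, with the functional bounded. Along a subsequence, the restriction of $\Xi_\epsilon=B(F_\epsilon+\Psi_\epsilon)$ to $|x|\le\pi M$ converges weakly to some $\Xi$ in $L^2(dx/(1+x^2);\mathbb F)$.

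Take $\chi(E)=\int\hat\chi(s)e^{isE}ds$ in $C_c^\infty$, real and equal to $1$ near $0$. Since $B$ commutes with $E_\epsilon$,
$$B\chi(E_\epsilon/R)(F_\epsilon+\Psi_\epsilon)(x)=\int\hat\chi(s)\,e^{is\mathcal D_\epsilon/R}\,\Xi_\epsilon(x+s/R)\,ds.$$
We pass to the weak limit at fixed $x$ and $R$. The other periods of $\Xi_\epsilon$ contribute $o(1)$, because its norm on a period is $O(M)$ and $\hat\chi$ decays rapidly.

So the test pair $(\chi(\mathcal D/R)F,\chi(E/R)\Psi)$ has image $\int\hat\chi(s)e^{is\mathcal D/R}\Xi(x+s/R)\,ds$. As $R\to\infty$ this tends to $\Xi$ in $L^2(dx/(1+x^2))$, where translations are strongly continuous with polynomially bounded norms. Weak lower semicontinuity of the norms now gives the lower bound. Hence $M(1-G(\zeta))\to H_{\zeta,\eta}$ in the strong resolvent sense.

*Step 2: general observables.* Encode $\lambda$ by the finite measure $\nu=\sum_iY_i\delta_{Y_i}$ on $[0,\infty)$. The first order of (5.2) in $\zeta$ reads
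$$M(1-t)\Big\langle F,\sum_iY_i\,F\Big\rangle=\int\omega\,\|BF\|^2\frac{dx}{2\pi}.$$
This is bounded on approximations of test vectors. By density, the total mass of $\nu$ is tight in every vector of $\mathbb F$, uniformly in $\eta\in[0,1]$.

If the mass is at most $R$, then $\nu$ lies in the compact set of measures on $[0,R]$ of mass at most $R$. Uniformly on this event,
$$M(1-G(\zeta))=\theta\delta\int\frac{\zeta\,d\nu(Y)}{1+\zeta Y}+o(1),\qquad T_\zeta=e^{-\theta X(\zeta)}+o(1), \tag{5.7}$$
where $X(\zeta)=\sum_i\log(1+\zeta Y_i)$. The second formula is a Riemann sum approximation.

The Stone–Weierstrass theorem now has the following consequence. If the operators $f(\nu)$ converge strongly for a family of bounded continuous real functions which separates measures, then they do so for every bounded continuous $f$, and that family determines the limits. By Step 1 and (5.7), this applies for each $\eta>0$.

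*Step 3: monotonicity and weak convergence.* Fix $\zeta$ and write $X_{\eta,\epsilon}$ for $X(\zeta)$. By (5.2), $G$ decreases as an operator when $\omega$ increases. Since $X(\zeta)=-\sum_{m\ge0}\log G(t^m\zeta)$ and the logarithm is operator monotone, $X_{\eta,\epsilon}$ increases with $\eta$. The limits $X_\eta$ from Step 2 therefore decrease, as $\eta\downarrow0$, to a self-adjoint operator $X$ in the strong resolvent sense. We claim that
$$e^{-\theta X_{0,\epsilon}}\to e^{-\theta X}\quad\text{weakly}. \tag{5.8}$$

Let $\eta_\epsilon\ge0$ be any sequence tending to zero. Evaluate $T_\zeta$ in the discretized coherent vector of a complex function $g\in C_c^\infty(0,\infty)$. This amounts to multiplying $\omega$ by $\exp(2\operatorname{Re}\int\mathsf c_\epsilon(k_\epsilon) e^{ik_\epsilon x}g\,dk)$. The new weight converges locally uniformly to a limit independent of $(\eta_\epsilon)$, and
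$$e^{-C(1+|x|)^p}\le\omega(x)\le C/(1+x^2)\qquad(|x|\le\pi M).$$
The harmonic function $\log|U_\epsilon|^2$ vanishes on $\mathbb R$, and by (5.1) it equals $\log\omega$ on $\operatorname{Im}x=-\delta_\epsilon/2$. The Poisson kernel of a strip decays exponentially, and $U_\epsilon(0)=1$. So $U_\epsilon$ converges locally uniformly in $|\operatorname{Im}x|<\delta/2$, to a limit independent of $(\eta_\epsilon)$.

On the line $\operatorname{Im}x=-2\delta/5$, the lower boundary has harmonic measure at least $3/4$. There we get $|U_\epsilon|^2\le C(1+|x|^2)^{-3/4}$ for $|\operatorname{Re}x|\le\pi M$. By Lemmas 3.1 and 3.2, the expectation of $T_\zeta$ has a limit independent of $(\eta_\epsilon)$.

Compare $\eta_\epsilon=0$ with a sequence tending to zero so slowly that $e^{-\theta X_{\eta_\epsilon,\epsilon}}\to e^{-\theta X}$. By (5.7), the convergence (5.8) holds for expectations in coherent vectors. These expectations determine a bounded operator, which proves (5.8).

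*Step 4: strong convergence for $\eta=0$.* Let $F$ be a unit vector whose spectral support for $X$ lies in an interval of length $\tau\le1$, and let $x_0=\langle F,XF\rangle$. Let $\varrho$ be a limit point of the laws of $X_{0,\epsilon}$ in $F$.

The function $x/(1+x/R)$ is operator monotone, and $X_{0,\epsilon}\le X_{\eta,\epsilon}$. Letting $\epsilon\to0$, then $\eta\to0$, then $R\to\infty$, we find $\int x\,d\varrho\le x_0$. By (5.8), $\int e^{-\theta(x-x_0)}d\varrho\le1+C\tau^2$. Hence
$$\int\big(e^{-\theta(x-x_0)}-1+\theta(x-x_0)\big)\,d\varrho\le C\tau^2.$$
The integrand is at least $c\min(1,(x-x_0)^2)$. It follows that
$$\limsup\|(e^{-\theta X_{0,\epsilon}}-e^{-\theta X})F\|\le C\tau,$$
with $C$ depending only on $\theta$. A unit vector with spectral support in $[0,R]$ is a sum of $\lceil R/\tau\rceil$ orthogonal pieces of this kind. Its error is at most $C\tau\lceil R/\tau\rceil^{1/2}$, which tends to zero with $\tau$. So (5.8) holds strongly.

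The functions $X(\zeta)$ of $\nu$ separate measures. By Step 2, all bounded continuous observables converge strongly for $\eta=0$, with the same limits as along a slowly decreasing $\eta_\epsilon$. In particular $M(1-G(\zeta))\to H_{\zeta,0}$, these operators commute, and $\nu$ converges in law in the vacuum.

*Step 5: the limiting points.* The limit of $\nu$ has the form $\sum Y_i\delta_{Y_i}+\nu_0\delta_0$, where $Y_i\ge0$ are the limits of the individual $Y_i$. By (5.7), $\theta\delta\,\mathbb E\nu_0\le\zeta^{-1}h_{\zeta,0}(1)$. Take $\Psi=-\tau^{-1}1_{[0,\tau]}$ times the vacuum in (5.5), and let $\zeta\to\infty$ and then $\tau\to0$. This shows $\nu_0=0$.

Lemmas 3.1 and 3.2 and (5.7) now give (2.6), with $\mathfrak a_i=\delta^{-1}\log Y_i$. Its right side is at most
$$\exp\Big(-\frac12\int(u+\delta^{-1}\log\zeta)_+\,\mathrm{Ai}_p(u)^2\,du\Big).$$
This decays faster than every power of $\zeta$, because $\mathrm{Ai}_p$ has a unimodular Fourier transform and so is not in $L^2$. If only finitely many $Y_i$ were positive with positive probability, the left side of (2.6) would be bounded below by a negative power of $\zeta$. Hence all $\mathfrak a_i$ are finite. ∎

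### 5.2 Jack scaling limit

**Proposition 5.3.** *Assume (2.3) and (2.5) with $\delta=0$. The rescaled rows converge in finite-dimensional distributions to a real sequence whose law depends only on $(p,\theta)$.*

*Proof.* In this proof we write $\delta$ for $\delta_\epsilon\to0$. The rescaled Lax operator is no longer uniformly semibounded, so we use a complex spectral parameter.

*Step 1: factorization.* Put $S=(e^\delta-e^{-W_\epsilon})/\delta$, which tends to $1+x^p$. By (3.1), there is $s>0$ such that
$$|S|\ge c,\qquad|S'/S|\le C/(1+|x|)\qquad(|\operatorname{Im}x|\le4s,\ |\operatorname{Re}x|\le\pi M).$$
Let $\rho$ be the outer function with $|\rho|^2=1/S$ and constant term $\rho_0>0$, and put $\tilde\rho=\rho-\rho_0$.

The function $(\log\rho)'$ is the positive frequency part of $-S'/S$. It is bounded in $L^2$ on each line of the strip, hence uniformly bounded for $|\operatorname{Im}x|\le3s$, and it converges in $L^2$ on the real line. Since $S$ is even, $\rho>0$ at $x=0$. Thus $\rho$ is uniformly bounded for $|\operatorname{Im}x|\le3s$ and converges locally uniformly to $\rho_\infty=1/\mathsf Q$. Here $\mathsf Q$ is the polynomial with zeros in the lower half-plane, $\mathsf Q(0)=1$ and $|\mathsf Q|^2=1+x^p$.

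We have $0<S^{-1}-\delta e^{-\delta}\le C/(1+x^p)$ on $[-\pi M,\pi M]$. So $\rho_0^2\ge\delta e^{-\delta}$, and
$$\|\tilde\rho\|^2+M(\rho_0^2-\delta e^{-\delta})=\int(S^{-1}-\delta e^{-\delta})\frac{dx}{2\pi}\to\|\rho_\infty\|^2.$$
This gives $\rho_0\to0$. Fatou's lemma, and the $L^2$ bound on $\rho'(x-2is)$, then give
$$\tilde\rho\to\rho_\infty\ \text{in }L^2,\qquad M(\rho_0^2-\delta e^{-\delta})\to0,\qquad\|e^{2sy}\tilde\rho\|\le C. \tag{5.9}$$
Multiplication by $\rho$ on $\mathcal K$ and its adjoint $\rho^*$ converge strongly, and they are uniformly bounded for the weights $e^{\pm2sE_\epsilon}$.

By (5.3) and (5.4), the operators $\delta^{-1}(B^{\pm1}-1)e^{-sE_\epsilon}$ converge strongly, together with their adjoints, to $\pm\mathcal Be^{-sE}$, where
$$\mathcal B=\int\sqrt{\theta k}\,e^{ikx}\mathsf a(k)\,dk+\tfrac12(1-\theta)y.$$
The symmetric operator $\mathcal L=\mathcal B+\mathcal B^*$ commutes with $E$ and has norm at most $CR$ on $E\le R$.

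*Step 2: the Weyl function.* For $\operatorname{Im}z>0$, put $Z=1+\delta z$ and $G=G(-1/Z)$. Define a function $m(z)$ of $\lambda$ by
$$1+\frac{m(z)}M=\frac{\rho_0^2}\delta\Big(\frac ZG-Z+e^\delta\Big). \tag{5.10}$$
For $F$ in the domain of $m(z)$, formula (5.2) shows that $(Z-L)^{-1}(Z/G)\rho_0F=\rho_0F+\Phi$, where $\Pi_0\Phi=0$. For two such solutions, the symmetry of $L$ gives
$$(z-\bar z')\langle\Phi',\Phi\rangle=\langle F',m(z)F\rangle-\langle m(z')F',F\rangle. \tag{5.11}$$
In particular $\operatorname{Im}m\ge0$. Fix $f\in\mathbb F$ and take $F=(m(z)+i)^{-1}f$. Then
$$\|F\|^2+\operatorname{Im}z\,\|\Phi\|^2=\operatorname{Im}\langle F,f\rangle, \tag{5.12}$$
so $F$ and $\Phi$ are bounded.

Apply $B^{*-1}$, which fixes constants, degree by degree to the equation defining $\Phi$. Then apply $\rho\rho^*$, the inverse of the Toeplitz operator with symbol $S$. We obtain
$$B(\rho_0F+\Phi)=\rho\,(1+m/M)F-\rho\rho^*\Upsilon,\qquad\Upsilon=\frac{ZB^{*-1}-e^\delta B}\delta\,\Phi-\rho_0e^\delta\,\frac{B-1}\delta F.$$
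Separating the constant term gives
$$mF=\int\bar\rho\,\Upsilon\,\frac{dx}{2\pi},\qquad B\Phi+\rho_0(B-1)F=\tilde\rho F-\rho(1-\Pi_0)\rho^*\Upsilon.$$
We test these equations against vectors with bounded spectral support. By (5.4), the terms containing $\rho_0(B-1)F$ vanish in the limit. So does the contribution of $\rho_0$ to the integral, since against $F'$ it equals $\rho_0Z\delta^{-1}\langle(B^{-1}-1)F',\Phi\rangle=O(\rho_0)$.

By Step 1, every weak limit point $(F,\Phi)$ therefore satisfies, in the variable $y$,
$$\Phi=\rho_\infty(F+\Theta),\qquad\Theta=-\rho_\infty^*(z-1-\mathcal L)\Phi,\qquad\Theta(0)=iF-f. \tag{5.13}$$

*Step 3: every square integrable solution of (5.13) satisfies (5.12).* Extend $\Phi$ and $\Theta$ by zero to $y<0$. Then
$$\mathsf Q(i\partial_y)\Phi=F\delta_0+\Theta\ \text{ on }\mathbb R,\qquad\bar{\mathsf Q}(i\partial_y)\Theta=-(z-1-\mathcal L)\Phi\ \text{ on }y>0,$$
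where $\delta_0$ is the Dirac mass. So $(i\partial_y)^p\Phi=(\mathcal L-z)\Phi$ for $y>0$.

Apply the interpolation inequality for derivatives on intervals, in each spectral fiber of $\mathcal D$. For $j\le p$ and $R\ge1$, it bounds the norm of $\partial_y^j\Phi$ on $\{y>0,\ E\le R\}$ by $CR^{j/p}$. With $\chi=\chi(E/R)$, integration by parts gives
$$\langle\chi\Phi,(z-1-\mathcal L)\Phi\rangle=\langle\chi(\mathcal D/R)F,f-iF\rangle-\langle\chi\Theta,\Theta\rangle-\langle[\mathsf Q(i\partial_y),\chi]\Phi,\Theta\rangle.$$
The last term is $O(R^{-1}R^{(p/2-1)/p}R^{1/2})=O(R^{-1/p})$. Taking imaginary parts and letting $R\to\infty$ yields (5.12).

Applied to a difference of solutions, (5.12) shows that (5.13) has only one solution. Since (5.12) holds both before and after the limit, $F$ and $\Phi$ converge in norm. Also, $F=0$ forces $\Phi=0$ and then $f=0$.

Thus $(m(z)+i)^{-1}$ converges strongly to an injective operator. The same argument with $(\bar z,-i)$ treats its adjoint. The limits are commuting normal operators, so the values of $m$ on a countable dense set converge jointly in law to finite limits. By Montel's theorem, $m$ converges in law to a random Herglotz function $m_\infty$, whose law depends only on $(p,\theta)$.

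*Step 4: recovering the points.* Put $G_0=\rho_0^2e^\delta/\delta$. By (5.9) and (5.10),
$$\frac{G_0}G=1+\frac{e^\delta}Z\frac mM+(G_0-1)\Big(1-\frac{e^\delta}Z\Big)=1+\frac{m+o(1)}M$$
in probability. On the other hand, $M\arg(1/G)=\int\operatorname{Im}(u-z)^{-1}\sigma_\epsilon(du)$. Here $\sigma_\epsilon$ is $M$ times Lebesgue measure on the non-overlapping intervals $[(tY_i-1)/\delta,(Y_i-1)/\delta]$.

Hence $\sigma_\epsilon$ converges vaguely in law to the representing measure $\sigma$ of $m_\infty$. In a bounded region, the $i$th interval has mass $\theta+o(1)$ and lies within $o(1)$ of $a_i-\theta_\epsilon(i-1)/M$. It remains to show that $a_1$ is tight from above and that $\sigma$ has infinite mass.

*Step 5: tightness from above.* Let $A$ be the compression of $(L-1)/\delta$ to $\ker\Pi_0$, and let $\varsigma$ be the representing measure of $m$. Take the solution $\Phi$ of Step 2 with $z=i$ and $F$ the vacuum. It is defined block by block, since $L$ and $\Pi_0$ have a common decomposition into finite blocks. By the Schur complement formula, its spectral measure for $A$ is $\mathbb E\varsigma(du)/(1+u^2)$.

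We compare with $B^{-1}\rho$, which has the same constant term $\rho_0$. Since $LB^{-1}\rho=B^*(e^\delta\rho-\delta/\rho_0)$, we find
$$\Phi=B^{-1}\tilde\rho-(i-A)^{-1}\Delta,\qquad\Delta=\delta^{-1}(1-\Pi_0)(ZB^{-1}-e^\delta B^*)\tilde\rho.$$
Both $B^{-1}\tilde\rho$ and $\Delta$ are bounded for the weight $e^{sE_\epsilon}$. By (3.1) and (5.4), each application of $1+\delta A$ lowers the exponent of the weight by at most $C\delta$, at a cost $e^{C\delta}$ in norm. So $\|(1+\delta A)^n\Phi\|\le C$ for $n=\lfloor c/\delta\rfloor$, with $c$ small. As $(1+\delta u)^{2n}\ge c'u^3$ for $u>0$, we obtain
$$\mathbb E\,\varsigma((R,\infty))\le C/R.$$

Suppose that $u_*=(Y_1-1)/\delta\ge2R\ge2$. At $z=u_*$ we have $1/G=0$, so (5.10) gives $m(u_*)\le-M$. All poles of $m$ lie below $u_*-(1-t)/\delta$, and $(1-t)/\delta\sim\theta/M$. Splitting the Herglotz representation at $R$ therefore gives
$$m(u_*)=\operatorname{Re}m(i)+\int\Big(\frac1{u-u_*}-\frac u{1+u^2}\Big)\varsigma(du)\ge-(1+3R)|m(i)|-\frac{2M}\theta\varsigma((R,\infty)).$$
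Since $m(i)$ is tight and $a_1\le u_*$, we conclude that $\limsup\mathbb P(a_1\ge2R)\le C/R$.

*Step 6: infinitely many points.* Suppose $\sigma$ is finite with positive probability. Then there is $F\ne0$ in a joint spectral subspace on which
$$m_\infty(z)=c_1z+c_0+\int\frac{\sigma(du)}{u-z},$$
with $c_1\ge0$, $c_0$ and $\sigma(\mathbb R)$ bounded. Let $\Phi_z$ solve (5.13) with $f=(m_\infty(z)+i)F$. Identity (5.11) passes to the limit, so $\Phi_z$ is bounded as $z\to i\infty$.

Dividing (5.13) by $z$ shows that $\Phi_z\to0$ weakly, because $\rho_\infty\rho_\infty^*$ is injective. Then (5.11) with fixed $z'$ gives $c_1F=0$, and with $z'=z$ it shows that $z\Phi_z$ is bounded. A weak limit $\Xi$ of $z\Phi_z$ satisfies $\rho_\infty F=\rho_\infty\rho_\infty^*\Xi$. Applying $\mathsf Q(i\partial_y)$ gives $F\delta_0\in L^2$, a contradiction. ∎

## 6 Higher-order Tracy–Widom distribution

We now complete the proof of Theorem 2.1. We have
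$$|q^n-t^n|\le n|q-t|\max(q,t)^{n-1},\qquad\frac n{1-q^n}\le n+\frac1{1-q}.$$
Summing, we find $\ell=O(1/(1-q))$ under (2.5). So Proposition 4.1 applies when $\delta=\infty$, and Propositions 5.2 and 5.3 cover the other cases. If $\theta=1$, we may take $t=q$. The measure then does not depend on $q$, so the limit is the $p$-Airy process for every $\delta$. This proves the convergence and part (a).

For continuity, let $(\theta_n,\delta_n)\to(\theta,\delta)$, and fix a metric for convergence of finite-dimensional distributions. For each $n$, choose a discrete model with $\epsilon<1/n$ whose law is within $1/n$ of $\mathcal A_{p,\theta_n,\delta_n}$. We can take its parameters so close to $(\theta_n,\delta_n)$ that the chosen sequence satisfies (2.5). That sequence converges to $\mathcal A_{p,\theta,\delta}$, and hence so does $\mathcal A_{p,\theta_n,\delta_n}$.

Similarly, the Jack measure is a total variation limit of Macdonald measures at fixed $\epsilon$. A diagonal sequence gives the first assertion of (c). The second is proved in Section 7.

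Finally, for $0<\delta<\infty$, differentiating (2.6) at $\zeta=0$ gives
$$\mathbb E\sum_ie^{\delta\mathfrak a_i}=\frac1\theta\int e^{\delta u}K_p(u,u)\,du\in(0,\infty).$$
The integral is the corresponding expectation for the $p$-Airy process, so the two processes differ when $\theta\ne1$. This proves (b). ∎

In particular, under (2.3) and for all fixed $q,t\in[0,1)$,
$$\lim_{\epsilon\to0}\mathbb P\left[\frac{\lambda_1-\beta/\epsilon}{(\alpha/\epsilon)^{1/(p+1)}}\le s\right]=\det(1-K_p)_{(s,\infty)}.$$
This includes the Hall–Littlewood and $q$-Whittaker measures. For $t=q^\theta$ with $\theta\ne1$, the $p$-Airy process persists as long as $1-q\gg\epsilon^{1/(p+1)}$, and by (b) this condition cannot be relaxed to $1-q\asymp\epsilon^{1/(p+1)}$.

At $\delta=0$, the values $\theta=\frac12$ and $\theta=2$ correspond to real and quaternionic zonal polynomials. The laws of $\mathfrak a_1$ in these two cases are the orthogonal and symplectic analogs of the higher-order Tracy–Widom distribution.

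## 7 Example: Plancherel measure

Take $v(\varphi)=2\cos\varphi$, so that $p=2$, $\alpha=1$, $\beta=2$ and $M=\epsilon^{-1/3}$.

### 7.1 Jack scaling limit

Under the Jack measure, $n=|\lambda|$ is Poisson with mean $1/(\theta\epsilon^2)$. Given $n$, the partition has the Jack–Plancherel law. For $\theta\ge\frac12$, Guionnet and Huang [GH, Theorem 6.3] proved that under this law the variables $\theta^{-5/6}n^{-1/6}(\lambda_i-2\sqrt{\theta n})$ converge jointly to the Airy process with Dyson index $2\theta$.

In probability, $2\sqrt{\theta n}=2/\epsilon+O(1)$ and $\theta^{5/6}n^{1/6}\sim\theta^{2/3}M$. This proves the remaining assertion of Theorem 2.1(c). Thus, as $\delta$ runs from $0$ to $\infty$, the families $\mathcal A_{2,1/2,\delta}$ and $\mathcal A_{2,2,\delta}$ join the rescaled GOE and GSE edges continuously to the GUE edge.

### 7.2 Crossover scaling limit

Let $\mathsf Z(T,x)$ solve the stochastic heat equation $\partial_T\mathsf Z=\frac12\partial_x^2\mathsf Z+\mathsf Z\dot{\mathcal W}$ with delta initial data, so that $\log\mathsf Z$ solves the KPZ equation. Borodin and Gorin [BG] showed that for $p=2$ the right side of (2.6) equals $\mathbb E\exp(-\zeta e^{\delta^3/12}\mathsf Z(2\delta^3,0))$.

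Let $\mathsf g_i$ be independent gamma variables of shape $\theta$ and scale $1$, independent of $\mathcal A_{2,\theta,\delta}$. Then (2.6) becomes
$$e^{\delta^3/12}\,\mathsf Z(2\delta^3,0)\overset{d}{=}\sum_{i\ge1}\mathsf g_i\,e^{\delta\mathfrak a_i}\qquad(\theta>0,\ 0<\delta<\infty).$$
The identity of [BG] is the case $\theta=1$. For every even $p$, the law of the right side is likewise independent of $\theta$.

## 8 Discussion

We have obtained the joint edge limit of the multicritical Macdonald measure under (2.3) and (2.5). For $\delta=\infty$ the quantized wave function becomes a free fermion field. For finite $\delta$ the limit is governed by a continuum Lax operator.

Several questions are not settled here. We have not classified the limits with $\theta\to0$ or $\theta\to\infty$ beyond the range of Proposition 4.1, and we have not treated unequal specializations or odd $p$. We have also not determined the tails of $\mathfrak a_1$ for finite $\delta$. The left tail is of particular interest, since it should show how the phase transition of order $2(p+1)/p$ proposed in [KZ] depends on the interaction.
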